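\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\widetilde{\mathbb{E}}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\bq}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ia}{\mathcal{I}_\alpha}
\newcommand{\Sa}{\mathcal{S}_\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\pr}{\vartheta}
\newcommand{\gl}{\underline{\gamma}}
\newcommand{\gu}{\overline{\gamma}}
\newcommand{\barq}{\overline{Q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Naive $\alpha$-robust investors with intractable claims:\\ Terminal wealth and the rate of ruin}
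\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Xu maximize an $\alpha$-robust utility for an investor who holds an intractable claim and commits to her initial plan. We ask where her wealth ends up if she keeps solving the same problem again, having learned nothing about the claim. We consider a Black--Scholes market, a weighted exponential utility and a bounded nonconstant claim. As the reviews become frequent, her wealth converges, uniformly up to maturity in probability, to a diffusion. The support of its terminal value is exactly $\{0\}\cup\Ia$, where $\Ia$ is an explicit interval that does not depend on the endowment, the horizon or the market price of risk. The interval can be a half-line, a bounded interval, a point or empty. The terminal wealth is worth the initial endowment if and only if $\Ia$ is unbounded. For $\alpha>1/2$ the interval is empty and ruin is certain in the limit. In that case, with $N$ equally spaced reviews, the probability of ending above a fixed positive level is asymptotic to an identified constant times $(\log N)^{-1/2}$, and the rescaled wealth of a survivor has a Rayleigh limit.
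\end{abstract}

\section{Introduction}

Portfolio selection with an intractable claim was introduced by Hou and Xu \cite{HX16}. The investor receives at a maturity $T$ a payment $\pr$ whose distribution she knows, but whose dependence with the market she does not. Li, Xu and Zhou \cite{LXZ23} maximize expected utility under the worst dependence. Chen and Xu \cite{CX26} allow for optimism and maximize
\begin{equation}\label{J}
J_\alpha(X)=(1-\alpha)\inf_{Y\sim\pr}\E[u(X+Y)]+\alpha\sup_{Y\sim\pr}\E[u(X+Y)],\qquad \alpha\in[0,1],
\end{equation}
over the nonnegative payoffs $X$ that can be bought at time $0$.

These papers let the investor commit to her plan. Yet what distinguishes an intractable claim from an ordinary random endowment is that waiting reveals nothing about it. At a later date she faces the same claim, while less market risk remains. If she evaluates \eqref{J} afresh, she couples the whole claim with this remaining risk, and her plan changes. An agent who keeps revising in this way without anticipating it is called \emph{naive} \cite{S56}. Our question is the following: \emph{at which wealth levels can a naive $\alpha$-robust investor finish?}

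Three lines of earlier work are closest to this question.

\begin{description}
\item[Naive Stopping.] Probability weighting makes naive gamblers play longer than they intend \cite{B12}. Ebert and Strack \cite{ES15} show that a naive agent who likes small skewed bets at every wealth level never stops, and so may gamble until she is ruined; see also \cite{HNZ20}. Our ruin mechanism is akin to theirs. In those models, however, the wealth process is given and only a stopping time is chosen.

\item[Naive Portfolios.] Chen and Zhou \cite{CZ22} define naive policies as limits of policies with short commitment periods, and compute them in the Markowitz model. We adopt their definition. Pedersen and Peskir \cite{PP18} find a two-valued terminal wealth for a continually re-optimized mean--variance problem with a guarantee. He, Jiang and Kou \cite{HJK20} show that the risky position of a naive median maximizer, relative to her wealth above a floor, explodes at maturity. These results rest on closed-form plans, which are not available for \eqref{J}.

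\item[Rank-Dependent Utility.] For a single exponential utility, \eqref{J} is a rank-dependent utility, as observed in \cite{LXZ23} for $\alpha=0$. Hu, Jin and Zhou \cite{HJZ21} study rank-dependent investors who do anticipate their revisions. With a single exponential, the attitude to fair bets does not depend on wealth. The dependence on wealth found below requires both a proper mixture of exponentials and $\alpha>0$, the two ingredients of \cite{CX26}.
\end{description}

This paper answers the question in a Black--Scholes market, for every weighted exponential utility, every bounded nonconstant claim and every $\alpha$. With $Q_\pr$ the quantile of the claim, put
\begin{equation}\label{astar}
\begin{gathered}
G_x(p)=\int_0^p u'(x+Q_\pr(s))\dd s-p\,\E[u'(x+\pr)],\qquad
\alpha^*(x)=\inf_{0<p<1}\frac{G_x(p)}{G_x(p)+G_x(1-p)},\\
\Ia=\{x\ge0:\alpha\le\alpha^*(x)\},\qquad \Sa=\{0\}\cup\Ia .
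\end{gathered}
\end{equation}
The analysis has four steps.

\begin{enumerate}
\item \textbf{The No-Gambling Interval.} At wealth $x>0$ the investor declines all fair bets exactly when $x\in\Ia$. This set is always an interval, and it is empty for $\alpha>1/2$ (Proposition~\ref{interval}).

\item \textbf{The Naive Wealth Process.} Along any review schedules with vanishing mesh, wealth converges in probability to the same diffusion. The convergence is uniform on all of $[0,T]$, although the diffusion coefficient may explode at $T$ (Theorem~\ref{limit}).

\item \textbf{Terminal Wealth.} The support of the limiting terminal wealth is exactly $\Sa$. Its price equals the endowment if $\Ia$ is unbounded, and is strictly smaller otherwise (Theorem~\ref{main}). The interval can be bounded and nonempty. An investor with an increasing concave utility then loses everything above a ceiling set by her own preferences and claim, however rich she starts.

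\item \textbf{Finitely Many Reviews.} For $\alpha>\lim_{x\to\infty}\alpha^*(x)$ and $N$ equally spaced reviews, we find the exact asymptotic tail of terminal wealth on the scale $\sqrt{\log N}$. If in addition $\Ia$ is empty, we find the exact asymptotic probability of ending above any fixed positive level (Theorem~\ref{rate}).
\end{enumerate}

Section~\ref{sec:pf} sets up the model. Section~\ref{sec:qf} studies the static plans, Section~\ref{sec:naive} the naive wealth process, and Section~\ref{sec:rate} finitely many reviews. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:end} concludes.

\paragraph{Notations and Conventions.}
We write $\Phi$ and $\phi$ for the standard normal distribution function and density, $z_p=\Phi^{-1}(p)$, and $Z$ for a generic standard normal variable. For a function $g$ on $\R$, $\|g\|_k=(\E|g(Z)|^k)^{1/k}$. The set of nonnegative quantiles on $(0,1)$ is $\mathscr{Q}^+$, and a nondecreasing function regarded as a quantile is replaced by its right-continuous version. Positive constants $c,C$ may change from line to line. They depend only on the data of the model and on their subscripts, and never on the review schedule.

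\section{Problem Formulation}\label{sec:pf}

\subsection{Financial Market Model}

We take the complete market of \cite{CX26} with constant coefficients. It is driven by a Brownian motion $W$ in $\R^m$ with augmented filtration $(\F_t)$. The volatility matrix $\sigma$ is invertible and the market price of risk is $\theta\ne0$. We set the interest rate to zero; a constant rate $r$ is covered by replacing $X(t)$ with $e^{r(T-t)}X(t)$. A progressively measurable portfolio $\pi$ generates the wealth
\[
\mathrm{d}X(t)=\pi(t)^\intercal\sigma\,(\theta\dd t+\mathrm{d}W(t)),\qquad X(0)=x_0>0.
\]
It is admissible if $\int_0^T|\pi(t)|^2\dd t<\infty$ and $X\ge0$ almost surely.

The pricing kernel is $\rho=\exp(-\theta^\intercal W(T)-|\theta|^2T/2)$. Let $\mathrm{d}\bq=\rho\dd\bp$, with expectation $\EQ$. Then $B(t)=\theta^\intercal W(t)/|\theta|+|\theta|t$ is a Brownian motion under $\bq$. Put
\[
\ep(t)=|\theta|\sqrt{T-t},\qquad Z_t=\frac{B(T)-B(t)}{\sqrt{T-t}},\qquad k_\ep(p)=e^{-\ep z_p-\ep^2/2}.
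\]
Given $\F_t$, the rank $\Phi(Z_t-\ep(t))$ is uniform under $\bp$, and the pricing kernel for $[t,T]$ is $k_{\ep(t)}$ evaluated at this rank. The parameter $\ep$ always ranges over $[0,|\theta|\sqrt T]$.

\subsection{Investment Problem}

\noindent\textbf{Utility and Claim.} As in \cite{CX26},
\[
u(x)=-\int_0^\infty e^{-\gamma x}\dd F(\gamma),
\]
where $F$ is a nonzero finite measure with compact support in $(0,\infty)$. Let $\gl$ and $\gu$ be the smallest and largest points of the support. Then $\gl\le-u''/u'\le\gu$, and $|u''|$ is log-convex. As $x\to\infty$, the normalized measures $\gamma^ke^{-\gamma x}\dd F(\gamma)$ concentrate at $\gl$, so
\begin{equation}\label{asym}
u^{(k)}(x+y)/u^{(k)}(x)\longrightarrow e^{-\gl y}\quad\text{locally uniformly in $y$},\qquad k=1,2.
\end{equation}
The claim $\pr$ is bounded and not constant. We need no smoothness of $Q_\pr$.

\medskip\noindent\textbf{Plans.} By rearrangement \cite[Lemma 3.3]{CX26}, $J_\alpha(X)=\int_0^1V(Q_X(p),p)\dd p$, where
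\[
V(x,p)=(1-\alpha)u(x+Q_\pr(p))+\alpha u(x+Q_\pr(1-p)).
\]
Our modelling assumption is that at time $t$ the investor applies this same functional to the conditional distribution of her payoff given $\F_t$. An optimal payoff is then a nonincreasing function of the pricing kernel \cite[Section 3.2]{CX26}. With wealth $x\ge0$ and $\ep=\ep(t)$, she therefore solves
\begin{equation}\label{static}
\sup_{Q\in\mathscr{Q}^+}\int_0^1V(Q(p),p)\dd p\qquad\text{subject to}\qquad\int_0^1Q(p)k_\ep(p)\dd p=x .
\end{equation}
We show below that there is a unique solution $\barq_{\ep,x}$, also in the fair market $\ep=0$. Her planned payoff is $g_{\ep(t),x}(Z_t)$, where the \emph{plan} $g_{\ep,x}$ and its \emph{exposure} $a(\ep,x)$ are
\[
g_{\ep,x}(z)=\barq_{\ep,x}(\Phi(z-\ep)),\qquad a(\ep,x)=\E[Zg_{\ep,x}(Z)].
\]
The budget constraint reads $\E[g_{\ep,x}(Z)]=x$.

\medskip\noindent\textbf{Reviews.} A schedule is a partition $\Delta=\{0=t_0<\dots<t_N=T\}$, with mesh $|\Delta|$. At each $t_j<T$ the investor solves \eqref{static} and replicates the solution until $t_{j+1}$. Writing $X_j=X^\Delta(t_j)$ and $\ep_j=\ep(t_j)$, her wealth is
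\begin{equation}\label{discrete}
X^\Delta(0)=x_0,\qquad X^\Delta(t)=\EQ\big[g_{\ep_j,X_j}(Z_{t_j})\,\big|\,\F_t\big],\quad t_j\le t\le t_{j+1}.
\end{equation}
This is a continuous nonnegative $\bq$-martingale. The case $N=1$ is the problem of \cite{CX26}.

\section{Quantile Formulation}\label{sec:qf}

\subsection{The Static Problem}

We need estimates for \eqref{static} that are uniform in wealth and in time to maturity. For this purpose we replace the differential system of \cite{CX26} by the max--min formula of isotonic regression \cite{RWD88}, which we prove in the form required.

Fix $\lambda>0$. For $0\le b<b'\le1$, let $M_{\ep,\lambda}(b,b')$ be the unique real root $y$ of
\begin{equation}\label{root}
\int_b^{b'}V_x(y,p)\dd p=\lambda\int_b^{b'}k_\ep(p)\dd p .
\end{equation}
For $p\in(0,1)$ and $y\in\R$, define
\[
R_{\ep,\lambda}(p)=\sup_{b<p}\,\inf_{b'>p}M_{\ep,\lambda}(b,b'),\qquad
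\Psi_y(b)=\int_b^1\big(V_x(y,s)-\lambda k_\ep(s)\big)\dd s .
\]

\begin{lemma}\label{maxmin}
The function $R_{\ep,\lambda}$ is finite and nondecreasing, and it is unbounded above if $\ep>0$. Moreover,
\begin{gather}
h/\gu\le R_{\ep,\lambda e^{-h}}-R_{\ep,\lambda}\le h/\gl,\qquad h\ge0,\label{inlambda}\\
|R_{0,\lambda}-(u')^{-1}(\lambda)|\le\|\pr\|_\infty,\qquad
|R_{\ep,\lambda}(p)-R_{\ep',\lambda}(p)|\le C|\ep-\ep'|(1+|z_p|).\label{ineps}
\end{gather}
If $b^*$ maximizes $\Psi_y$ on $[0,1]$, then
\begin{equation}\label{level}
R_{\ep,\lambda}\le y\ \text{ on }(0,b^*),\qquad R_{\ep,\lambda}\ge y\ \text{ on }(b^*,1).
\end{equation}
Finally, the positive part $R_{\ep,\lambda}^+$ is the unique solution of \eqref{static} for $x=\int_0^1R^+_{\ep,\lambda}k_\ep\dd p$.
\end{lemma}

\begin{proof}
The logarithm of the left side of \eqref{root} has $y$-derivative in $[-\gu,-\gl]$. This gives \eqref{inlambda} for $M$. The first bound in \eqref{ineps} holds for $M$ because
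\[
u'(y+\|\pr\|_\infty)\le V_x(y,p)\le u'(y-\|\pr\|_\infty).
\]
Next, $\int_b^{b'}k_\ep\dd p=\Phi(z_{b'}+\ep)-\Phi(z_b+\ep)$. Its logarithmic derivative in $\ep$ is
\[
-\E[Z\mid z_b+\ep<Z<z_{b'}+\ep].
\]
If $b<p<b'$, this is at most $1+|z_p+\ep|$ in absolute value, since $\E[Z\mid Z>z]\le1+|z|$. The second bound in \eqref{ineps} follows for $M$. All three bounds pass to $R$, which is therefore finite.

Monotonicity is clear from the definition. Since $k_\ep$ is nonincreasing, $R_{\ep,\lambda}(p)\ge(u')^{-1}(\lambda k_\ep(b))-\|\pr\|_\infty$ for $0<b<p$. For $\ep>0$ the right side tends to infinity as $b\uparrow1$.

If $b^*$ maximizes $\Psi_y$, then $M(b,b^*)\le y$ for $b<b^*$, and $M(b^*,b')\ge y$ for $b'>b^*$. This proves \eqref{level}. Hence, for all but countably many $y$, the only maximizer of $\Psi_y$ is the Lebesgue measure $|\{R_{\ep,\lambda}\le y\}|$. For $Q\in\mathscr{Q}^+$ of finite cost, Fubini's theorem gives
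\[
\int_0^1\big[V(Q(p),p)-V(0,p)-\lambda Q(p)k_\ep(p)\big]\dd p=\int_0^\infty\Psi_y\big(|\{Q\le y\}|\big)\dd y .
\]
Thus $R^+_{\ep,\lambda}$, whose cost is finite by \eqref{ineps}, is the unique maximizer of the left side. The last assertion follows.
\end{proof}

\begin{prop}\label{plans}
Problem \eqref{static} has a unique solution for every $\ep$ and every $x\ge0$. Moreover:
\begin{enumerate}
\item[(i)] The plan $g_{\ep,x}(z)$ is nondecreasing in $x$ and $z$, and $|g_{\ep,x}(z)-x|\le C(1+|z|)$.
\item[(ii)] We have $0\le a\le C$, and $a(\ep,x)=0$ if and only if $g_{\ep,x}$ is constant. In particular, $a(\ep,x)>0$ when $\ep>0$ and $x>0$. Also,
\begin{equation}\label{holder}
|a(\ep,x)-a(\ep',x')|\le C\big(|\ep-\ep'|+|x-x'|\big)^{3/4}.
\end{equation}
\item[(iii)] If $\xi>0$ and $a(0,\xi)=0$, then $\|g_{\ep,x}-x\|_2\le C_\xi(\ep+|x-\xi|)$ for all $\ep$ and $x$.
\end{enumerate}
\end{prop}

\begin{proof}
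For $x=0$ only the zero quantile is feasible. By \eqref{inlambda}, the cost of $R^+_{\ep,\lambda}$ is continuous in $\lambda$ and takes every positive value. This gives existence, uniqueness and monotonicity in $x$. Let $y_\lambda=(u')^{-1}(\lambda)$. By \eqref{ineps}, $|R^+_{\ep,\lambda}(p)-y_\lambda^+|\le C(1+|z_p|)$. Integrating against $k_\ep$ gives $|x-y_\lambda^+|\le C$, and (i) follows.

The exposure is the covariance of $Z$ with a nondecreasing function of $Z$. So it is nonnegative, and it vanishes exactly for constant plans. It is bounded by (i), and for $\ep,x>0$ the plan is unbounded by Lemma~\ref{maxmin}.

To prove \eqref{holder}, first let $0\le x'-x\le1$ and $D=g_{\ep,x'}(Z)-g_{\ep,x}(Z)$. Then $0\le D\le C(1+|Z|)$, and so
\begin{equation}\label{interp}
\E[D|Z|]\le(\E D)^{3/4}(\E[DZ^4])^{1/4}\le C(x'-x)^{3/4}.
\end{equation}
Since $a$ is bounded, this settles the case $\ep=\ep'$. Next, the cost and the exposure of $R^+_{\ep,\lambda}$ are
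\[
y_\lambda^++\int_0^1(R^+_{\ep,\lambda}-y_\lambda^+)k_\ep\dd p
\qquad\text{and}\qquad
\int_0^1(R^+_{\ep,\lambda}-y_\lambda^+)(z_p+\ep)k_\ep\dd p .
\]
By \eqref{ineps}, both are Lipschitz in $\ep$, uniformly in $\lambda$. We obtain \eqref{holder} by changing $\ep$ with $\lambda$ fixed and then changing the wealth with $\ep$ fixed.

In (iii) we have $R_{0,\lambda_1}\equiv\xi$ for some $\lambda_1$. Let $x_1$ be the cost of $R^+_{\ep,\lambda_1}$. By \eqref{ineps},
\[
|x_1-\xi|\le\|g_{\ep,x_1}-\xi\|_2\le C\ep .
\]
In view of (i), we may assume that $\ep+|x-\xi|$ is so small that $x,x_1\ge\xi/2$. By (i) and the Cauchy--Schwarz inequality, each of $g_{\ep,x}(Z)$ and $g_{\ep,x_1}(Z)$ is then positive with probability at least $c_\xi$. If $\lambda$ is a multiplier for $x$, the lower bound in \eqref{inlambda} yields $|x-x_1|\ge c_\xi|\log(\lambda/\lambda_1)|/\gu$. The upper bound then yields $\sup|g_{\ep,x}-g_{\ep,x_1}|\le C_\xi|x-x_1|$, which proves (iii).
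\end{proof}

\subsection{The No-Gambling Interval}

As maturity approaches, $\ep(t)\to0$ and the market offers almost fair bets. The next result identifies the wealth levels at which fair bets are declined. For the single exponential utility $-e^{-\gl x}$, the function $\alpha^*$ in \eqref{astar} is constant. We denote this constant by $\alpha^*(\infty)$.

\begin{prop}\label{interval}
The following statements hold.
\begin{enumerate}
\item[(i)] The function $\alpha^*$ is continuous on $[0,\infty]$ and satisfies $0\le\alpha^*\le1/2$.
\item[(ii)] The set $\Ia$ is a closed interval, possibly empty.
\item[(iii)] For $x\ge0$, $a(0,x)=0$ if and only if $x\in\Sa$.
\item[(iv)] With $w(p)=(1-\alpha)e^{-\gl Q_\pr(p)}+\alpha e^{-\gl Q_\pr(1-p)}$, we have
\begin{equation}\label{abar}
\bar a:=\lim_{x\to\infty}a(0,x)=\frac1{\gl}\int_0^1z_p\log\bigg(\sup_{b<p}\,\inf_{b'>p}\frac1{b'-b}\int_b^{b'}w(s)\dd s\bigg)\dd p,
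\end{equation}
and $\bar a>0$ if and only if $\alpha>\alpha^*(\infty)$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $K(p,s)=p\wedge s-ps$. Writing $u'$ as an integral of $|u''|$, we get
\begin{equation}\label{green}
G_x(p)=\int_{\R}K(p,F_\pr(y))\,|u''(x+y)|\dd y>0,\qquad 0<p<1,
\end{equation}
where $F_\pr$ is the distribution function of $\pr$. The integrand vanishes for $|y|>\|\pr\|_\infty$. So $G_{x'}(p)/G_x(p)\to1$ uniformly in $p$ as $x'\to x$, and $\alpha^*$ is continuous. Continuity at infinity follows in the same way from \eqref{asym}. Taking $p=1/2$ gives $\alpha^*\le1/2$.

For (ii), fix $p>1/2$. The ratio $K(p,s)/K(1-p,s)$ equals $s/(1-s)$ truncated to $[\frac{1-p}p,\frac p{1-p}]$, so it is nondecreasing in $s$. By \eqref{green}, $G_x(p)/G_x(1-p)$ is the mean of this ratio at $s=F_\pr(y)$, under the probability density proportional to
\[
K(1-p,F_\pr(y))\,|u''(x+y)| .
\]
Since $|u''|$ is log-convex, these densities increase with $x$ in the likelihood ratio order. Hence $G_x(p)/G_x(1-p)$ is nondecreasing in $x$. For $p<1/2$ it is nonincreasing, being the reciprocal of such a ratio. Thus $\alpha^*$ is an infimum of monotone functions, and $\Ia$ is an intersection of closed intervals.

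For (iii), the case $x=0$ is trivial. For any $x\ge0$, take $\ep=0$ and $\lambda=\E[u'(x+\pr)]$. Then
\begin{equation}\label{psi}
\Psi_x(b)=\alpha G_x(1-b)-(1-\alpha)G_x(b),\qquad \Psi_x(0)=\Psi_x(1)=0 .
\end{equation}
So $x\in\Ia$ if and only if $\Psi_x\le0$. In that case both $0$ and $1$ maximize $\Psi_x$, and $R_{0,\lambda}\equiv x$ by \eqref{level}. Conversely, let $x>0$ and $\Psi_x(b)>0$. The quantile $x+\delta(\ind_{[b,1)}-(1-b))$ is feasible for small $\delta>0$, and the objective has derivative $\Psi_x(b)$ at $\delta=0$. So the constant $x$ is not optimal.

For (iv), let $\lambda\downarrow0$, so that $y_\lambda=(u')^{-1}(\lambda)\to\infty$. By \eqref{asym}, $V_x(y_\lambda+y,p)/\lambda\to e^{-\gl y}w(p)$ uniformly for $|y|\le\|\pr\|_\infty$ and $p\in(0,1)$. Therefore
\[
M_{0,\lambda}(b,b')-y_\lambda\longrightarrow\frac1{\gl}\log\bigg(\frac1{b'-b}\int_b^{b'}w(s)\dd s\bigg)
\]
uniformly in $b<b'$. As $R_{0,\lambda}>0$ for small $\lambda$, this proves \eqref{abar}. For the utility $-e^{-\gl x}$ the convergence is an equality, so $\bar a$ is the exposure of that utility at all large $x$. Applying (iii) to that utility completes the proof.
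\end{proof}

\section{The Naive Wealth Process}\label{sec:naive}

\subsection{Estimates for Arbitrary Schedules}

Fix a schedule. We write $\E_j$ and $\EQ_j$ for conditional expectations given $\F_{t_j}$, and set
\[
f_j=\frac{t_{j+1}-t_j}{T-t_j},\qquad \zeta_j=\frac{B(t_{j+1})-B(t_j)}{\sqrt{t_{j+1}-t_j}},\qquad D_j=X_{j+1}-X_j .
\]

\begin{lemma}\label{step}
We have
\begin{gather*}
\EQ_jD_j^2\le f_j\|g_{\ep_j,X_j}-X_j\|_2^2\le Cf_j,\qquad \EQ_jD_j^4\le Cf_j^2,\\
\EQ_j\big(D_j-\sqrt{f_j}\,a(\ep_j,X_j)\zeta_j\big)^2=\EQ_jD_j^2-f_ja(\ep_j,X_j)^2\le Cf_j^2 .
\end{gather*}
\end{lemma}

\begin{proof}
Let $P_fh(z)=\E[h(\sqrt f z+\sqrt{1-f}Z)]$ and $h=g_{\ep_j,X_j}-X_j$. Then $D_j=P_{f_j}h(\zeta_j)$. The operator $P_f$ multiplies the $n$th Hermite coefficient by $f^{n/2}$, and the coefficients of $h$ of orders $0$ and $1$ are $0$ and $a(\ep_j,X_j)$. Together with Proposition~\ref{plans}(i), this gives the second moment statements.

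For $f_j>1/3$, the fourth moment bound follows from $\|h\|_4\le C$. For $f_j\le1/3$ we use Nelson's inequality \cite{N73}, which states that $\|P_{1/3}v\|_4\le\|v\|_2$ for every $v$. It gives $\|P_{f_j}h\|_4\le\|P_{3f_j}h\|_2\le\sqrt{3f_j}\|h\|_2$.
\end{proof}

The sum $\sum_jf_j$ diverges as $|\Delta|\to0$, so Gronwall's inequality alone cannot control wealth up to maturity. The next lemma supplies this control near $\Sa$. It uses the principle that maps preserving order and mean are nonexpansive in $L^1$ \cite{CT80}.

\begin{lemma}\label{trap}
For each $\xi\in\Sa$ there is $C_\xi$ such that, for every schedule and every $i$,
\[
\EQ_i|X_N-\xi|\le|X_i-\xi|+C_\xi\sqrt{T-t_i}.
\]
\end{lemma}

\begin{proof}
For $\xi=0$ this is the martingale property. Let $\xi>0$. Denote by $\Gamma_{jl}(x)$ the wealth at $t_l$ of an investor who has wealth $x$ at $t_j$. Under $\bq$ it is independent of $\F_{t_j}$ and has mean $x$. It is nondecreasing in $x$ by Proposition~\ref{plans}(i). Hence $\EQ|\Gamma_{jl}(x)-\Gamma_{jl}(\xi)|=|x-\xi|$. With $e(j,l)=\EQ|\Gamma_{jl}(\xi)-\xi|$, we obtain
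\[
\EQ|\Gamma_{jl}(x)-\xi|\le|x-\xi|+e(j,l),\qquad e(i,l)\le e(i,j)+e(j,l)\quad(i\le j\le l).
\]
It remains to show that $e(i,N)\le C_\xi\sqrt\tau$, where $\tau=T-t_i$.

Divide $\{i,\dots,N-1\}$ into blocks, the $n$th block ($n\ge0$) consisting of the indices $j$ with $2^{-n-1}\tau<T-t_j\le2^{-n}\tau$. Let $\{l,\dots,l'-1\}$ be such a block. The $f_j$ in it, other than the last, sum to at most $1$, so all of them sum to at most $2$. Put $m_j=\EQ(\Gamma_{lj}(\xi)-\xi)^2$. By Lemma~\ref{step} and Propositions~\ref{plans}(iii) and~\ref{interval}(iii),
\[
m_l=0,\qquad m_{j+1}+\ep_l^2\le(1+C_\xi f_j)(m_j+\ep_l^2),\quad l\le j<l'.
\]
Thus $e(l,l')\le\sqrt{m_{l'}}\le C_\xi\ep_l\le C_\xi2^{-n/2}\sqrt\tau$. Summing over the blocks completes the proof.
\end{proof}

\subsection{The Limit and Its Terminal Value}

Define $\beta(t,x)=a(\ep(t),x^+)/\sqrt{T-t}$ for $t<T$ and $x\in\R$.

\begin{thm}[Naive Wealth Process]\label{limit}
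The equation
\begin{equation}\label{sde}
\mathrm{d}X(t)=\beta(t,X(t))\dd B(t),\qquad X(0)=x_0,
\end{equation}
has a unique strong solution on $[0,T)$. Almost surely, the limit $X(T)$ exists and belongs to $\Sa$. The process $X$ is the wealth of the admissible portfolio $\pi(t)=\beta(t,X(t))(\sigma^\intercal)^{-1}\theta/|\theta|$. As $|\Delta|\to0$,
\[
\sup_{0\le t\le T}|X^\Delta(t)-X(t)|\longrightarrow0\quad\text{in probability}.
\]
\end{thm}

\begin{proof}
We work under $\bq$, which is equivalent to $\bp$.

\emph{Step 1: before maturity.} Fix $T'<T$. On $[0,T']\times\R$, the function $\beta$ is bounded and H\"older continuous with exponent $3/4$. In dimension one, a bounded continuous diffusion coefficient that is H\"older in space with exponent at least $1/2$ gives strong existence and pathwise uniqueness \cite{YW71}.

Write $\mathrm{d}X^\Delta=\beta^\Delta\dd B$ by martingale representation. By It\^o's isometry and Lemma~\ref{step},
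\[
\EQ\int_{t_j}^{t_{j+1}}|\beta^\Delta(t)-\beta(t_j,X_j)|^2\dd t\le Cf_j^2,\qquad
\sup_{t_j\le t\le t_{j+1}}\EQ|X^\Delta(t)-X_j|^2\le Cf_j .
\]
For $t_j\le T'$ we have $f_j\le(t_{j+1}-t_j)/(T-T')$. It follows that
\[
\eta_\Delta:=\EQ\int_0^{T'}|\beta^\Delta(t)-\beta(t,X^\Delta(t))|^2\dd t\longrightarrow0 .
\]
For $\delta>0$, the function $\psi(y)=\sqrt{y^2+\delta^2}$ satisfies $\psi''\le1/\delta$ and $\psi''(y)|y|^{3/2}\le\sqrt\delta$. It\^o's formula for $\psi(X^\Delta-X)$ gives
\[
\EQ|X^\Delta(T')-X(T')|\le\delta+C_{T'}\sqrt\delta+\eta_\Delta/\delta .
\]
So $X^\Delta(T')\to X(T')$ in $L^1(\bq)$. By Doob's inequality, $X^\Delta\to X$ uniformly on $[0,T']$ in probability. In particular $X\ge0$.

\emph{Step 2: the terminal value.} The continuous nonnegative martingale $X$ converges as $t\uparrow T$. Its quadratic variation is therefore finite:
\[
\int_0^T\frac{a(\ep(t),X(t))^2}{T-t}\dd t<\infty .
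\]
This proves admissibility. The numerator tends to $a(0,X(T))^2$, which must then vanish. By Proposition~\ref{interval}(iii), $X(T)\in\Sa$.

\emph{Step 3: convergence up to maturity.} Let $\delta\in(0,1)$. Choose a finite set $E\subset\Sa$ with $\bq(\dist(X(T),E)>\delta^2)\le\delta$. Then choose $T'<T$ with
\[
\max_{\xi\in E}C_\xi\sqrt{T-T'}\le\delta^2,\qquad \bq\Big(\sup_{t\ge T'}|X(t)-X(T)|>\delta^2\Big)\le\delta .
\]
Let $t_i$ be the first review date after $T'$. By Step 1, $\bq(\sup_{t\le t_i}|X^\Delta(t)-X(t)|>\delta^2)\le\delta$ when the mesh is small. Outside these three exceptional events, $X_i$ lies within $3\delta^2$ of a nearest point $\xi\in E$, which we choose $\F_{t_i}$-measurably.

On $\{|X_i-\xi|\le3\delta^2\}$, Lemma~\ref{trap} and Doob's inequality give
\[
\bq\Big(\sup_{t\ge t_i}|X^\Delta(t)-\xi|>\delta\,\Big|\,\F_{t_i}\Big)\le4\delta .
\]
Thus $\sup_{t\le T}|X^\Delta(t)-X(t)|\le\delta+6\delta^2$ with probability at least $1-7\delta$.
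\end{proof}

We can now answer the question of the introduction.

\begin{thm}[Characterization of Terminal Wealth]\label{main}
For every $x_0>0$, $T>0$ and $\theta\neq0$, the distribution of $X(T)$ has support $\{0\}\cup\Ia$. In particular, $X(T)=0$ almost surely if and only if $\alpha>\alpha^*(x)$ for all $x>0$, and this holds whenever $\alpha>1/2$. Moreover,
\[
\E[\rho X(T)]=x_0\ \text{ if $\Ia$ is unbounded},\qquad \E[\rho X(T)]<x_0\ \text{ otherwise}.
\]
\end{thm}

\begin{proof}
We first show that $X(t)$ has support $[0,\infty)$ for $0<t<T$. Let $y>0$, let $h$ be the affine path from $(0,x_0)$ to $(t,y)$, and let $0<\delta<x_0\wedge y$. On the closed tube of radius $\delta$ around $h$, $\beta$ is bounded above and away from zero, by Proposition~\ref{plans}(ii). By Girsanov's theorem, there is an equivalent measure under which $X-h$, stopped on leaving the tube, is a martingale with bounded quadratic variation on $[0,t]$. As a time-changed Brownian motion, it stays in $(-\delta,\delta)$ with positive probability. This proves the claim.

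Let $\xi\in\Sa$. Apply Lemma~\ref{trap} to schedules containing $t$ and let the mesh vanish. Fatou's lemma and the $L^1(\bq)$ convergence at time $t$ give
\[
\EQ\big[|X(T)-\xi|\,\big|\,\F_t\big]\le|X(t)-\xi|+C_\xi\sqrt{T-t}.
\]
Given $\delta>0$, the right side is less than $\delta$ with positive probability when $t$ is close to $T$. Hence $\bq(|X(T)-\xi|<\delta)>0$. Since $\Sa$ is closed and contains $X(T)$, it is the support.

Suppose that $\Sa$ is bounded, with maximum $x_+$. For $0<t<T$ we have $\EQ[X(T)\mid\F_t]\le X(t)\wedge x_+$ and $\bq(X(t)>x_+)>0$. Therefore $\EQ X(T)<\EQ X(t)=x_0$.

Otherwise $\Ia=[x_-,\infty)$ for some $x_-\ge0$. By \eqref{holder}, $\beta(t,x)^2\le C(T-t)^{-1/4}$ for $x\ge x_-$. It\^o's formula gives
\[
\EQ\big[((X(t)-x_-)^+)^2\big]\le x_0^2+C\int_0^T(T-s)^{-1/4}\dd s,\qquad t<T.
\]
So the martingale $X$ is bounded in $L^2(\bq)$, and $\EQ X(T)=x_0$.
\end{proof}

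\section{Finitely Many Reviews}\label{sec:rate}

For every finite schedule, $\E[\rho X^\Delta(T)]=x_0$. When $\Ia$ is bounded, the value that disappears in the limit must therefore be carried by rare large payoffs. We now determine their size and probability.

Throughout this section, $\alpha>\alpha^*(\infty)$. Then $\bar a>0$ and $x_+:=\max\Sa<\infty$. We take $t_j=jT/N$, so that $f_j=1/(N-j)$, and note that
\begin{equation}\label{sums}
\sum_{j<N}f_j\sim\log N,\qquad \sum_{j<N}f_j^{3/2}\le C,\qquad \sum_{t_j<t}f_j\le\frac T{T-t}\quad(t<T).
\end{equation}
Put $U_j=(X_j-x_+)^+$. Its conditional moments under the physical measure $\bp$ are denoted by
\[
d_j=\E_j[U_{j+1}-U_j],\qquad v_j=\E_j(U_{j+1}-U_j)^2 .
\]
Since $1/\rho\in L^2(\bq)$, a family that is bounded in $L^2(\bq)$ is uniformly integrable under $\bp$.

\begin{lemma}\label{moments}
The following statements hold.
\begin{enumerate}
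\item[(i)] We have $v_j\le Cf_j$ and $\E_j|U_{j+1}-U_j|^3\le Cf_j^{3/2}$. On $\{U_j\ge1\}$, we also have $|v_j-f_ja(\ep_j,X_j)^2|\le Cf_j^{3/2}$.
\item[(ii)] We have $d_j\ge0$. The norms of $\sum_{j\ge i}d_j$ in $L^2(\bq)$ and in $L^1(\bp)$ are at most $C\sqrt{T-t_i}$.
\item[(iii)] The limit
\begin{equation}\label{mu}
\mu:=\lim_{t\uparrow T}\E[(X(t)-x_+)^+]
\end{equation}
exists in $(0,\infty)$, and $\E U_N\to\mu$ as $N\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The one-step density of $\bp$ with respect to $\bq$ is $\Lambda_j=\exp(\kappa\zeta_j-\kappa^2/2)$, where $\kappa=|\theta|\sqrt{T/N}\le C\sqrt{f_j}$. It satisfies $\EQ\Lambda_j^4\le C$ and $\EQ(\Lambda_j-1)^2\le C\kappa^2$. By Lemma~\ref{step} and H\"older's inequality,
\[
\E_j|D_j|^3\le Cf_j^{3/2},\qquad |\E_jD_j^2-f_ja(\ep_j,X_j)^2|\le Cf_j^{3/2}.
\]
Now $|U_{j+1}-U_j|\le|D_j|$, and $D_j^2-(U_{j+1}-U_j)^2\le|D_j|^3$ on $\{U_j\ge1\}$. This proves (i).

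Let $\tilde d_j=\EQ_j[U_{j+1}-U_j]$, which is nonnegative by Jensen's inequality. The difference $d_j-\tilde d_j$ is the conditional $\bq$-covariance of $U_{j+1}$ and $\Lambda_j$. Both are nondecreasing in $\zeta_j$, so $0\le d_j-\tilde d_j\le C\kappa\sqrt{f_j}$. These bounds sum over $j\ge i$ to at most $C\sqrt{T-t_i}$. Since $2U_j=|X_j-x_+|+X_j-x_+$, Lemma~\ref{trap} gives $\EQ_l\sum_{j\ge l}\tilde d_j\le C\sqrt{T-t_i}$ for all $l\ge i$. Hence
\[
\EQ\Big(\sum_{j\ge i}\tilde d_j\Big)^2\le2\,\EQ\sum_{l\ge i}\tilde d_l\;\EQ_l\sum_{j\ge l}\tilde d_j\le C(T-t_i).
\]
This proves the $L^2(\bq)$ bound in (ii), and the $L^1(\bp)$ bound follows by Cauchy--Schwarz.

Fix $0<t<T$ and let $t_i$ be the last review date before $t$. Then $U_i\to(X(t)-x_+)^+$ in probability, and $U_i$ is bounded in $L^2(\bq)$ by Lemma~\ref{step} and \eqref{sums}. So $\E U_i\to\mu(t):=\E[(X(t)-x_+)^+]$. By (ii),
\[
\mu(t)\le\liminf_N\E U_N\le\limsup_N\E U_N\le\mu(t)+C\sqrt{T-t}.
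\]
Also $\mu(t)>0$, because $X(t)$ has support $[0,\infty)$. Letting $t\uparrow T$ proves (iii).
\end{proof}

The next result compares $U$ with an absorbed Brownian motion, by Lindeberg's replacement method. The relevant probabilities vanish, so the errors must be of smaller order still. Odd test functions provide the extra factor.

\begin{prop}\label{tail}
Let $n=n(N)\le N$ satisfy $\ell:=\sum_{j<n}f_j\to\infty$, and put $s=\bar a\sqrt\ell$. Then, for every $y>0$,
\[
s\,\bp(U_n>ys)\longrightarrow2\mu\phi(y),\qquad \limsup_{N\to\infty}\E\big[U_n\ind_{\{U_n\le ys\}}\big]\le\mu y^3 .
\]
\end{prop}

\begin{proof}
By \eqref{sums}, $t_n\to T$. So Lemma~\ref{moments} gives $\E U_n\to\mu$ and $\max_j\E U_j\le C$.

Let $h\in C_c^\infty(0,\infty)$, extend it to an odd function, and put $H(\tau,y)=\E[h(y+\sqrt\tau Z)]$. Each derivative of $H$ is bounded, and $H_\tau=H_{yy}/2$. By oddness, $H(\tau,0)=0$ and $|H_{yy}(\tau,y)|\le C|y|$. In this proof, constants may depend on $h$.

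Let $Y_j=U_j/s$ and $\tau_j=\ell^{-1}\sum_{j\le l<n}f_l$, so that $\tau_j-\tau_{j+1}=\bar a^2f_j/s^2$. Taylor's formula and Lemma~\ref{moments}(i) give
\begin{equation}\label{taylor}
s\,\E_j\big[H(\tau_{j+1},Y_{j+1})-H(\tau_j,Y_j)\big]
=H_y\,d_j+\frac{H_{yy}}{2s}(v_j-\bar a^2f_j)+O\big(f_j^{3/2}s^{-2}\big),
\end{equation}
with derivatives evaluated at $(\tau_{j+1},Y_j)$. We take expectations and sum over $j<n$. The remainders contribute $O(s^{-2})$.

Consider the second term in \eqref{taylor}. Fix $L\ge1$ and let $\omega(L)=\sup_{x\ge L}|a(0,x)-\bar a|$. We use $|H_{yy}|\le CU_j/s$ and distinguish the cases $U_j\le L$ and $U_j>L$. By Lemma~\ref{moments}(i) and \eqref{holder}, the total contribution is at most
\begin{equation}\label{second}
C\sum_{j<n}\frac{f_j}{\ell}\Big(\E[U_j\wedge L]+\omega(L)+\ep_j^{3/4}+f_j^{1/2}\Big)
\end{equation}
in absolute value. For fixed $t<T$, the indices with $t_j<t$ have vanishing total weight, by \eqref{sums}. By Theorem~\ref{limit}, the upper limit of \eqref{second} is therefore at most
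\[
C\Big(\E\Big[L\wedge\sup_{t\le t'\le T}(X(t')-x_+)^+\Big]+\omega(L)+\ep(t)^{3/4}\Big).
\]
As $X(T)\le x_+$, this tends to zero when first $t\uparrow T$ and then $L\to\infty$.

In the first term we may replace $H_y(\tau_{j+1},Y_j)$ by $H_y(1,0)$. Indeed, the indices with $t_j\ge t$ cause an error of at most $C\sqrt{T-t}$. Over the remaining indices, $\max_j|H_y(\tau_{j+1},Y_j)-H_y(1,0)|$ is bounded and tends to zero in probability, while $\sum_jd_j$ is uniformly integrable.

Finally, $sH(1,Y_0)\to U_0H_y(1,0)$ and $U_0+\E\sum_{j<n}d_j=\E U_n\to\mu$. We conclude that
\[
s\,\E[h(Y_n)]\longrightarrow\mu H_y(1,0)=2\mu\int_0^\infty h(z)\,z\phi(z)\dd z .
\]
Markov's inequality gives $s\,\bp(Y_n>z)\le C/z$, so no mass escapes to infinity, and the first assertion follows. The same convergence gives
\[
\liminf_{N\to\infty}\E\big[U_n\ind_{\{Y_n>y\}}\big]\ge2\mu\int_y^\infty z^2\phi(z)\dd z .
\]
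Subtracting this from $\lim\E U_n=\mu=2\mu\int_0^\infty z^2\phi(z)\dd z$ proves the second assertion.
\end{proof}

To obtain the survival probability, we must exclude survivors whose wealth is much smaller than $\sqrt{\log N}$. The exposure vanishes at zero wealth, so this needs a separate estimate.

\begin{lemma}\label{extinction}
Suppose in addition that $\Ia=\emptyset$. There is $t^*<T$ such that, whenever $t^*\le t_i<T$,
\[
\EQ_i[X_N\wedge1]\le C\Big(\frac{X_i}{\sqrt{\ell_i}}+\frac1{\ell_i}\Big),\qquad\text{where }\ \ell_i=\sum_{j\ge i}f_j .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the plans are risky.} We claim that, for all sufficiently small $\ep$,
\begin{equation}\label{risky}
\|g_{\ep,x}-x\|_1\ge c\,(x\wedge1),\qquad x\ge0 .
\end{equation}
Take $\lambda=\E[u'(\pr)]$ and first let $\ep=0$. Since $0\notin\Ia$, \eqref{psi} shows that $\Psi_0$ vanishes at both endpoints and has a positive maximum. So $\Psi_y$ has an interior maximizer for all $y$ near zero. By \eqref{level}, $R_{0,\lambda}$ takes both negative and positive values. By \eqref{ineps}, there are then $p_1,x_1>0$ such that, for small $\ep$, $R^+_{\ep,\lambda}$ vanishes on $(0,p_1)$ and costs at least $x_1$.

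For $x\le x_1$, monotonicity shows that $g_{\ep,x}(Z)=0$ with probability at least $p_1$, which gives \eqref{risky}. On $[x_1,\infty)$, the function $a(0,\cdot)$ is positive and continuous, with limit $\bar a>0$. By \eqref{holder}, $a(\ep,x)\ge c$ there for small $\ep$. As in \eqref{interp}, $a(\ep,x)\le C\|g_{\ep,x}-x\|_1^{3/4}$, and \eqref{risky} follows again.

\emph{Step 2: each period realizes part of this risk.} Write $g=g_{\ep_j,X_j}$, and let $\chi(z)=\EQ[\sgn\zeta_j\mid Z_{t_j}=z]$. The two normal variables have correlation $\sqrt{f_j}$. So $\chi$ is odd and nondecreasing, and $\E[\chi(Z)\mid Z>0]=\frac2\pi\arcsin\sqrt{f_j}$. For every $z$,
\[
\E\big[\ind_{\{Z>z\}}\chi(Z)\big]=\E\big[\ind_{\{Z>|z|\}}\chi(Z)\big]\ge\tfrac2\pi\sqrt{f_j}\,\min\{\Phi(z),1-\Phi(z)\}.
\]
Integrating over the level sets of the nondecreasing function $g$, we get
\[
\EQ_j|D_j|\ge\EQ_j[D_j\sgn\zeta_j]=\int_{\R} g\chi\phi\dd z\ge\tfrac2\pi\sqrt{f_j}\,\|g-g(0)\|_1\ge\tfrac1\pi\sqrt{f_j}\,\|g-X_j\|_1 .
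\]
Since $\EQ_jD_j=0$, \eqref{risky} gives a $t^*<T$ such that
\begin{equation}\label{down}
\EQ_j(D_j^-)^2\ge\tfrac14(\EQ_j|D_j|)^2\ge cf_j(X_j\wedge1)^2,\qquad t_j\ge t^*.
\end{equation}

\emph{Step 3: a Lyapunov function.} For $L>0$, let
\[
\psi(x)=L^2(1-e^{-x/L})+(x\wedge1)\big(1-\log(x\wedge1)\big),\qquad \psi(0)=0 .
\]
Then $0\le\psi(x)\le Lx+1$. The function $\psi$ is $C^1$ on $(0,\infty)$, and $-\psi''(x)=e^{-x/L}+x^{-1}\ind_{\{x<1\}}$ is positive and nonincreasing. Hence, for $x>0$ and $y\ge-x$,
\[
\psi(x+y)\le\psi(x)+\psi'(x)y-\tfrac12|\psi''(x)|(y^-)^2,\qquad |\psi''(x)|(x\wedge1)^2\ge(x\wedge1)-x/L .
\]
With \eqref{down}, this yields
\[
\EQ_j\psi(X_{j+1})\le\psi(X_j)-cf_j\big((X_j\wedge1)-X_j/L\big),
\]
which also holds when $X_j=0$. Sum over $j\ge i$. Under $\bq$, $X_j$ is a martingale and $X_j\wedge1$ is a supermartingale, so
\[
c\,\ell_i\big(\EQ_i[X_N\wedge1]-X_i/L\big)\le LX_i+1 .
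\]
The choice $L=\sqrt{\ell_i}$ completes the proof.
\end{proof}

\begin{thm}[Rate of Ruin]\label{rate}
Let $\alpha>\alpha^*(\infty)$, and let $X_N$ be the terminal wealth under $N$ equally spaced reviews. With $\bar a$ and $\mu$ as in \eqref{abar} and \eqref{mu}, for every $y>0$,
\begin{equation}\label{rayleigh}
\bp\big(X_N>y\,\bar a\sqrt{\log N}\big)\sim\frac{\mu}{\bar a}\sqrt{\frac2{\pi\log N}}\;e^{-y^2/2},\qquad N\to\infty .
\end{equation}
If in addition $\Ia=\emptyset$, then for every $\delta>0$,
\begin{equation}\label{survival}
\bp(X_N>\delta)\sim\frac{\mu}{\bar a}\sqrt{\frac2{\pi\log N}},
\end{equation}
and, conditionally on $\{X_N>\delta\}$, $X_N/(\bar a\sqrt{\log N})$ converges in distribution to the Rayleigh law with density $ye^{-y^2/2}$. Both hypotheses hold whenever $\alpha>1/2$.
\end{thm}

\begin{proof}
Proposition~\ref{tail} with $n=N$ gives \eqref{rayleigh}, because its limit is continuous in $y$.

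Now let $\Ia=\emptyset$, so that $x_+=0$ and $U_j=X_j$. Put $s=\bar a\sqrt{\log N}$, fix $y\in(0,1/2)$, and let $i=N-\lceil N^{y^4}\rceil$. Then
\[
\ell_i\sim y^4\log N,\qquad \sum_{j<i}f_j\sim(1-y^4)\log N,\qquad s\,\ep_i\to0 .
\]
Proposition~\ref{tail} with $n=i$ gives, with $C$ independent of $y$,
\[
\limsup_{N\to\infty}\E\big[X_i\ind_{\{X_i\le2ys\}}\big]\le Cy^3,\qquad \limsup_{N\to\infty}s\,\bp(X_i>2ys)\le C .
\]
Given $\F_{t_i}$, the measures $\bp$ and $\bq$ differ by at most $C\ep_i$ in total variation. On $\{X_i\le2ys\}$ we apply Lemma~\ref{extinction}. On $\{X_i>2ys\}$ we apply Chebyshev's inequality with $\EQ_i(X_N-X_i)^2\le C\ell_i$. For large $N$, this gives
\[
\bp(\delta<X_N\le ys)\le C\ep_i+C_\delta\bigg(\frac{\E[X_i\ind_{\{X_i\le2ys\}}]}{\sqrt{\ell_i}}+\frac1{\ell_i}\bigg)+\frac{C\ell_i}{y^2s^2}\,\bp(X_i>2ys).
\]
Therefore $\limsup_Ns\,\bp(\delta<X_N\le ys)\le C_\delta y+Cy^2$. Combining this with \eqref{rayleigh} and letting $y\downarrow0$ proves \eqref{survival}. Dividing \eqref{rayleigh} by \eqref{survival} gives the conditional limit. The last assertion follows from Proposition~\ref{interval}(i).
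\end{proof}

The Rayleigh law is the one that appears for random walks conditioned to stay positive \cite{I74}. Here the part of the number of steps is played by $\log N$.

\section{Examples}\label{sec:ex}

For $\alpha=0$ we have $\mathcal I_0=[0,\infty)$. In the worst-case model, naive terminal wealth thus has full support and no value is lost. For a single exponential utility, $\alpha^*$ is constant, so $\Ia$ is either $[0,\infty)$ or empty. Mixtures of exponentials produce the intermediate cases.

\subsection{Uniform Claims: A Gap in Terminal Wealth}

Let $\pr$ be uniform on $[0,y]$. Then $p\mapsto V_x(x,p)$ is convex, with mean $\lambda=\E[u'(x+\pr)]$. If $V_x(x,1)>\lambda$, the function $\Psi_x$ in \eqref{psi} is positive just below $1$. If $V_x(x,1)\le\lambda$, convexity shows that $\Psi_x$ first decreases and then increases, so $\Psi_x\le0$. Consequently,
\[
\alpha^*(x)=\frac{\E[u'(x+\pr)]-u'(x+y)}{u'(x)-u'(x+y)},\qquad \alpha^*(\infty)=\frac1{\gl y}-\frac1{e^{\gl y}-1}.
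\]
The first expression is the limit as $p\uparrow1$ of the ratio in \eqref{astar}. It is therefore nondecreasing in $x$, by the proof of Proposition~\ref{interval}(ii).

Chen and Xu illustrate the effect of $\alpha$ with $y=20$, $u(x)=-200e^{-0.0008x}-3600e^{-0.08x}$ and an endowment of $15.17$. They report modest differences between the committed payoffs. For these data, $\alpha^*$ increases from about $0.372$ to about $0.499$, and Theorem~\ref{main} gives the following supports for naive terminal wealth.
\begin{center}
\begin{tabular}{c|ccc}
$\alpha$ & $0.25$ & $0.4$ & $0.5$\\ \hline
support of $X(T)$ & $[0,\infty)$ & $\{0\}\cup[x_-,\infty)$, $x_-\approx128.2$ & $\{0\}$
\end{tabular}
\end{center}

\subsection{A Ceiling on Terminal Wealth}

Let $u$ be any weighted exponential utility with $\gl<\gu$, and fix $\xi>0$. Choose $\pr$ so that $u'(\xi+\pr)$ is uniform on a compact subinterval of $(0,\infty)$. This claim has a smooth quantile, so it meets the assumptions of \cite{CX26}.

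Here $G_\xi(p)$ is proportional to $p(1-p)$, and so $\alpha^*(\xi)=1/2$. Since $|u''|$ is strictly log-convex and $F_\pr$ is continuous, the ratios in the proof of Proposition~\ref{interval}(ii) are strictly monotone in $x$ for $p\ne1/2$. Hence $\alpha^*(x)<1/2$ for $x\ne\xi$.

For $\alpha$ slightly below $1/2$, $\Ia$ is therefore a small compact interval with $\xi$ in its interior. For $\alpha=1/2$ it is $\{\xi\}$. The naive investor with $\alpha=1/2$ then finishes with exactly $0$ or exactly $\xi$, each with positive probability, even if her endowment is far larger than $\xi$.

\section{Concluding remarks}\label{sec:end}

In a Black--Scholes market, the possible outcomes of naive $\alpha$-robust investment are determined by the utility, the claim and $\alpha$ alone. The market and the endowment affect only their probabilities. When $\alpha>1/2$, continual revision leads to certain ruin, but equally spaced reviews approach this limit only at the rate $(\log N)^{-1/2}$.

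We have not determined the distribution of $X(T)$ on $\Sa$, nor the analogue of Theorem~\ref{rate} in the borderline case $\alpha=\alpha^*(\infty)$. Our estimates use the lognormal pricing kernel, so markets with random coefficients also remain open.

\begin{thebibliography}{99}

\bibitem{B12} N. Barberis, A model of casino gambling, \emph{Management Science} 58 (2012), 35--51.

\bibitem{CZ22} L. Chen and X. Y. Zhou, Na\"ive Markowitz policies, arXiv:2212.07516 (2022).

\bibitem{CX26} X. Chen and Z. Q. Xu, $\alpha$-robust utility maximization with intractable claims: A quantile optimization approach, arXiv:2604.04649 (2026).

\bibitem{CT80} M. G. Crandall and L. Tartar, Some relations between nonexpansive and order preserving mappings, \emph{Proceedings of the American Mathematical Society} 78 (1980), 385--390.

\bibitem{ES15} S. Ebert and P. Strack, Until the bitter end: On prospect theory in a dynamic context, \emph{American Economic Review} 105 (2015), 1618--1633.

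\bibitem{HJK20} X. D. He, Z. Jiang and S. Kou, Portfolio selection under median and quantile maximization, arXiv:2008.10257 (2020).

\bibitem{HX16} D. Hou and Z. Q. Xu, A robust Markowitz mean-variance portfolio selection model with an intractable claim, \emph{SIAM Journal on Financial Mathematics} 7 (2016), 124--151.

\bibitem{HJZ21} Y. Hu, H. Jin and X. Y. Zhou, Consistent investment of sophisticated rank-dependent utility agents in continuous time, \emph{Mathematical Finance} 31 (2021), 1056--1095.

\bibitem{HNZ20} Y.-J. Huang, A. Nguyen-Huu and X. Y. Zhou, General stopping behaviors of na\"ive and noncommitted sophisticated agents, with application to probability distortion, \emph{Mathematical Finance} 30 (2020), 310--340.

\bibitem{I74} D. L. Iglehart, Functional central limit theorems for random walks conditioned to stay positive, \emph{Annals of Probability} 2 (1974), 608--619.

\bibitem{LXZ23} Y. Li, Z. Q. Xu and X. Y. Zhou, Robust utility maximization with intractable claims, \emph{Finance and Stochastics} 27 (2023), 985--1015.

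\bibitem{N73} E. Nelson, The free Markoff field, \emph{Journal of Functional Analysis} 12 (1973), 211--227.

\bibitem{PP18} J. L. Pedersen and G. Peskir, Constrained dynamic optimality and binomial terminal wealth, \emph{SIAM Journal on Control and Optimization} 56 (2018), 1342--1357.

\bibitem{RWD88} T. Robertson, F. T. Wright and R. L. Dykstra, \emph{Order Restricted Statistical Inference}, Wiley, 1988.

\bibitem{S56} R. H. Strotz, Myopia and inconsistency in dynamic utility maximization, \emph{Review of Economic Studies} 23 (1955--56), 165--180.

\bibitem{YW71} T. Yamada and S. Watanabe, On the uniqueness of solutions of stochastic differential equations, \emph{Journal of Mathematics of Kyoto University} 11 (1971), 155--167.

\end{thebibliography}

\end{document}
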